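\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[4]
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Col}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}
\title{The bit complexity of smooth high-dimensional subnetwork zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many bits the agents of a subnetwork zero-sum game must exchange to find an $\epsilon$-Nash equilibrium, when the messages, the local computation and the number of rounds are unrestricted. For smooth convex-concave costs on Euclidean unit balls, a fixed number of agents (at least two per subnetwork), small $\epsilon$ and dimension $d\ge\epsilon^{-14}$, we prove that the answer is $\Theta(d/\epsilon)$. The lower bound holds for randomized protocols and biaffine costs, and a quantized no-regret algorithm attains it. The same method shows that finite-strategy games with $M$ actions require $\Omega(M^{15/14}/\ln M)$ bits at accuracy $M^{-4/7}$. It also shows that two agents minimizing a sum of quadratics with large condition number $\chi\le d^{1/7}$ require $\Omega(d\sqrt{\chi})$ bits. Hence the nearly linear lower bound of Tsitsiklis and Luo for two-party convex optimization is not tight at inverse-polynomial accuracy.
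\end{abstract}

\section{INTRODUCTION}
In a subnetwork zero-sum game, two teams compete, and the cost of each team is the average of costs known privately to its members \cite{GC,Lou}. Since no agent knows the whole game, a Nash equilibrium (NE) can be found only through communication. Huang, Lei, Hong, Shanbhag and Chen \cite{Huang} showed that distributed mirror descent has regret $O(\sqrt T)$ in these games. It reaches accuracy $\epsilon$ after $O(\epsilon^{-2})$ exchanges of $d$-dimensional vectors. For smooth costs, extragradient and optimistic methods need only $O(\epsilon^{-1})$ gradients \cite{Nem,RS,SALS}. An approximate NE, however, can be written with $O(d\ln(1/\epsilon))$ bits.

Most optimality results for such algorithms restrict what the agents may do. For example, \cite{AS,Scaman,Kovalev} bound the number of rounds for methods whose messages lie in a span generated by local oracles, and \cite{OX,BHSW} count gradient queries. For matrix games, the number of matrix-vector products was recently determined up to logarithms \cite{KS,KOS}, with randomized lower bounds in \cite{WF}. As \cite{WF} points out, these query results assert no lower bound on communication. An agent who knows its whole cost function may send any function of it.

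For unrestricted protocols, much less is known. Tsitsiklis and Luo \cite{TL} considered two agents minimizing a sum of convex functions. At inverse-polynomial accuracy, they obtained a lower bound linear in $d$ and an upper bound quadratic in $d$, up to logarithms. The work \cite{KA} extended the lower bound to many agents, \cite{VWW} proved quadratic lower bounds for solving linear systems exactly, and \cite{Ghadiri} studied the bit complexity of structured problems. Pointer-chasing lower bounds such as \cite{ACK} require a limit on the number of rounds. One obstacle is that an approximate solution has a short certificate, so it is not enough to examine the final state of a protocol.

Our aim is to decide whether a cleverer encoding, or more interaction, can bring the communication down to the size of the answer. We show that it cannot. To our knowledge, no earlier lower bound for these problems exceeds the size of the answer by a polynomial factor at inverse-polynomial accuracy with unrestricted interaction. We make three contributions.
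\begin{itemize}
\item For smooth games on Euclidean unit balls with small $\epsilon$ and $d\ge\epsilon^{-14}$, we prove that every randomized protocol sends $\Omega(d/\epsilon)$ bits across any balanced cut. A quantized optimistic algorithm matches this for a fixed number of agents. In the corresponding regime, regret $R$ over $T$ steps costs $\Theta(dT/R)$ bits.
\item For finite-strategy games with $M$ actions, we prove a lower bound $\Omega(\sqrt M/(\epsilon\ln M))$ when $M^{-4/7}\le\epsilon\le c/(\sqrt M\ln M)$.
\item For two agents with quadratic costs of large condition number $\chi\le d^{1/7}$, we prove that halving the optimality gap costs $\Omega(d\sqrt\chi)$ bits. This raises the lower bound for the problem of \cite{TL} to $d^{15/14}$. It does not reach their quadratic upper bound.
\end{itemize}

The proof adapts the density-restoring partitions of query-to-communication lifting \cite{RM,GPW} to the unitary group. It also reveals a path step by step, as in pointer chasing \cite{NW}. The main new ingredient is a spectral estimate of Wegner type \cite{Wegner} that survives conditioning on a transcript (Lemma \ref{wegner}).

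Section II describes the model and the algorithm, and Section III bounds its regret. Section IV proves the main lower bound. Section V treats finite-strategy games, and Section VI closes the paper.

\noindent{\bf Notations}. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\ip uv=u^*v$. We identify $\mathbb C^N$ with $\mathbb R^{2N}$, and $\|\cdot\|_1,\|\cdot\|_\infty$ refer to real coordinates. A Haar matrix is a uniformly distributed unitary matrix. The letters $c$ and $K$ denote positive absolute constants, small and large respectively, which may change between occurrences.

\section{PROBLEM FORMULATION AND ALGORITHM}
This section specifies the game and the cost of communication, and then gives a protocol.

\subsection{Problem Formulation}
For $l=1,2$, subnetwork $\Sigma_l$ has $n_l\ge2$ agents and an action set $\mathcal X_l$. Put $n=n_1+n_2$. Agent $i$ of $\Sigma_l$ knows only $f_{l,i}$, and $\Sigma_l$ minimizes
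\[
f_l(x_1,x_2)=\frac1{n_l}\sum_{i=1}^{n_l}f_{l,i}(x_1,x_2),\qquad f\triangleq f_1=-f_2 .
\]
\begin{Def}
A profile is an $\epsilon$-NE if
\[
\gap(x_1,x_2)\triangleq\max_y f(x_1,y)-\min_x f(x,x_2)\le\epsilon .
\]
An action $x_1$ is $\epsilon$-optimal if it minimizes $\max_yf(\cdot,y)$ to within $\epsilon$.
\end{Def}
The first component of an $\epsilon$-NE is $\epsilon$-optimal.

\begin{assumption}\label{smooth}
Each $\mathcal X_l$ is the Euclidean unit ball of $\mathbb R^d$. Each $f_{l,i}$ is convex in $x_l$ and concave in $x_{3-l}$. Its gradient is $1$-Lipschitz and has norm at most $1$.
\end{assumption}

A \emph{balanced cut} divides the agents into two sides, each containing at least a third of each subnetwork. Fix one, and call its sides Alice and Bob. Communication within a side is free, and computation is unlimited. Across the cut, the sides follow a protocol in the usual sense. The previous bits and the public randomness determine who speaks next. Each bit is a measurable function of the speaker's costs, its randomness and the previous bits. The cost of the protocol is the largest number of bits exchanged.

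A lower bound in this model applies to every communication graph, fixed or time-varying. It applies even if the two subnetworks cooperate fully. We require only one designated agent to know the output, and we place that agent on Alice's side.

To define regret, let two designated agents on Alice's side, one from each subnetwork, play $x(t)=(x_1(t),x_2(t))$. Set
\[
R_1(T)=\sum_{t=1}^Tf(x(t))-\min_{u}\sum_{t=1}^Tf(u,x_2(t)),
\]
and define $R_2(T)$ symmetrically. This is the regret of \cite{Huang} for two agents who observe each other. By convexity-concavity, the time average $\hat x$ satisfies
\begin{equation}\label{avg}
0\le T\gap(\hat x)\le R_1(T)+R_2(T).
\end{equation}

\subsection{Quantized Optimistic Descent}
We combine optimistic descent \cite{RS} with compression of differences \cite{Diana} and error feedback \cite{Seide}. Let $\nu=1/(3\sqrt T)$. To encode $v$ with $\|v\|\le8$, send the least integer $k\ge0$ with $\|v\|\le2^k\nu$. Then send the nearest point $q(v)$ in a $(2^k\nu/12)$-net of the ball of radius $2^k\nu$. Such a net exists with at most $25^d$ points. The encoding takes $O(d+\ln\ln(T+2))$ bits, and
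\begin{equation}\label{quant}
\|q(v)-v\|\le\|v\|/6+\nu .
\end{equation}

\begin{alg}\label{algo}\normalfont
\emph{Initialize:} $\eta=1/40$ and $w_l(0)=g_l(0)=g_{l,i}(0)=e_{l,i}(0)=0$.

\emph{For $t=1,\dots,T$:}

{\bf Play.} With $\Pi$ the projection onto the unit ball, every agent computes, for $l=1,2$,
\[x_l(t)=\Pi(w_l(t-1)-\eta g_l(t-1)).\]

{\bf Communicate.} Agent $i$ of $\Sigma_l$ forms
\[
v=\nabla_lf_{l,i}(x(t))+e_{l,i}(t-1)-g_{l,i}(t-1),
\]
broadcasts $q(v)$, and stores $e_{l,i}(t)=v-q(v)$. All agents set $g_{l,i}(t)=g_{l,i}(t-1)+q(v)$.

{\bf Update.} All agents set $g_l(t)=n_l^{-1}\sum_ig_{l,i}(t)$ and $w_l(t)=\Pi(w_l(t-1)-\eta g_l(t))$.
\end{alg}

\section{REGRET ANALYSIS}
The following bound uses standard arguments. Its purpose is to show that the lower bound of Section IV has the right order.

\begin{thm}\label{upper}
Under Assumption \ref{smooth}, Algorithm \ref{algo} satisfies $R_l(T)\le430$ for $l=1,2$. Each agent broadcasts $O(T(d+\ln\ln(T+2)))$ bits.
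\end{thm}
\begin{proof}
Let $s_l=\sum_{t=2}^T\|x_l(t)-x_l(t-1)\|^2$ and $s=s_1+s_2$. Fix an agent and drop its indices. Write $h(t)$ for its gradient, with $h(0)=e(-1)=0$. The updates give
\begin{align*}
g(t)&=h(t)+e(t-1)-e(t),\\
v(t)&=h(t)-h(t-1)+2e(t-1)-e(t-2).
\end{align*}
By \eqref{quant} and induction, $\|v(t)\|\le8$ and $\|e(t)\|\le2$. Put $\bar e=(\sum_t\|e(t)\|^2)^{1/2}$. Then \eqref{quant} gives $\bar e\le\sqrt{1+s}/6+\bar e/2+1/3$, so $\bar e\le\sqrt{1+s}$. Consequently,
\[\textstyle\sum_t\|g(t)-g(t-1)\|^2\le25(1+s).\]
By convexity, the same bounds hold for the averages $e_l,g_l$ over $\Sigma_l$.

Fix $u\in\mathcal X_l$ and omit the index $l$ on $x,w,g$. The optimality conditions of the two projections, together with Young's inequality, give
\begin{align*}
\ip{g(t)}{x(t)-u}&\le\frac{\|u-w(t-1)\|^2-\|u-w(t)\|^2}{2\eta}\\
&\quad+\eta\|g(t)-g(t-1)\|^2\\
&\quad-\frac{\|x(t)-w(t)\|^2+\|x(t)-w(t-1)\|^2}{4\eta}.
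\end{align*}
The sum over $t$ is at most $80+(1+s)-5s_l$. Summation by parts gives
\[\textstyle\sum_t\ip{e_l(t)-e_l(t-1)}{x_l(t)-u}\le4+(1+s).\]
Thus $R_l(T)\le86+2s-5s_l$. As in \cite{APFS}, adding the two bounds and using \eqref{avg} yields $s\le172$. The claim follows.
\end{proof}

Taking $T=\lceil860/\epsilon\rceil$ gives an $\epsilon$-NE. Alternatively, we may play each of $\lfloor T/j\rfloor$ iterates $j$ times. This gives regret at most $432j$ over $T$ steps, because each leftover step adds at most $2$.

\section{COMMUNICATION ANALYSIS}
In this section, Alice and Bob hold $N\times N$ unitary matrices $U$ and $V$. We first show that it is expensive to find a vector on which they nearly agree. We then reduce this task to finding a NE.

\subsection{Preliminary Analysis}
Throughout, $\kappa$ is an integer larger than an absolute constant $\kappa_0$, and
\begin{equation}\label{range}
N\ge\kappa^{14}.
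\end{equation}
Define
\begin{gather*}
D=U-V,\quad W=V^*U,\quad z=1-1/\kappa,\\
\Phi=(I-zW)^{-1},\quad H=(1-z^2)\Phi\Phi^*=\Phi+\Phi^*-I.
\end{gather*}
Then $0\prec H\preceq2\kappa I$, and
\begin{equation}\label{Hinv}
H^{-1}=\frac{(1-z)^2I+zD^*D}{1-z^2}\preceq\frac I\kappa+\kappa D^*D .
\end{equation}
In particular, $H$ is unchanged when $U$ and $V$ are exchanged. It gives weight of order $\kappa$ to unit vectors with $\|Dx\|\le1/\kappa$.

\begin{Def}
A \emph{state} of $U$ consists of a subspace $\mathcal F_U$ and a law under which $U|_{\mathcal F_U}$ is constant. Its \emph{deficiency} is the relative entropy of that law with respect to the uniform law on the unitaries with this restriction. The state is \emph{regular} if $\dim\mathcal F_U\le\kappa$ and the deficiency is at most $N\kappa$. It is \emph{dense} if, for all unit vectors $p\perp\mathcal F_U$ and all unit vectors $y$,
\begin{equation}\label{dense}
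\Pr\{|\ip y{Up}|>1/4\}\le e^{-N/100}.
\end{equation}
The same terms apply to $V$.
\end{Def}

We use two elementary facts. First, conditioning on a discrete random variable increases the expected deficiency by at most the entropy of that variable. Second, a uniform unit vector $u\in\mathbb C^k$ satisfies
\begin{equation}\label{cap}
\Pr\{|u_1|>\theta\}=(1-\theta^2)^{k-1}.
\end{equation}
The next three lemmas are proved in the Appendix. The first turns deficiency into distance.

\begin{lem}\label{transport}
Suppose a state of $U$ has $\dim\mathcal F_U=k\le N/2$ and deficiency $\delta$. Then $U$ can be coupled with a Haar matrix $G$ so that $\E\|U-G\|_F^2\le K(k+\delta/N)$.
\end{lem}

The second says that a vector which one side has spread over many directions does not return to a fixed direction under $W$.

\begin{lem}\label{escape}
Let $U,V$ be independent with regular states, and let $r=O(\kappa^4)$. Let $Y$ be a random $N\times r$ matrix with $\|Y\|\le1$ and $\E YY^*\preceq\kappa^{-3}I$. Suppose that either $Y$ is a function of $U$ and $Z=V^*Y$, or $Y$ is a function of $V$ and $Z=Y$. Then, on an extended probability space, there are matrices $X,\Xi$ with
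\[
(I-zW)X=Z+\Xi,\qquad\E\|\Xi\|_F^2\le K\kappa^{-2},
\]
and $\E\|p^*X\|^2\le K\kappa^{-2}$ for every fixed unit vector $p$.
\end{lem}

The third is the key estimate. It requires only one of the two states to be dense.

\begin{lem}\label{wegner}
Let $U,V$ be independent with regular states, and let the state of $V$ be dense. Then $\E\ip p{Hp}\le K$ for every fixed unit vector $p\perp\mathcal F_V$. The same holds with $U$ and $V$ exchanged.
\end{lem}

\subsection{Approximate Null Vectors}
\begin{thm}\label{core}
Let $\kappa\ge\kappa_0$ and $N\ge\kappa^{14}$, and let $U,V$ be independent Haar matrices. Suppose that, after a randomized protocol, Alice outputs with probability at least $1/2$ a vector $x\ne0$ with $\|Dx\|\le\|x\|/\kappa$. Then the protocol costs at least $cN\kappa$ bits.
\end{thm}
\begin{proof}
By averaging, we may fix the randomness of the protocol. At the end, let Alice send the point of a $(1/\kappa)$-net of the sphere nearest to her normalized output. This adds $O(N\ln\kappa)$ bits, which is negligible for large $\kappa_0$. The transcript now determines a unit vector $x$, and $\|Dx\|\le3/\kappa$ with probability at least $1/2$. Let $B$ be the cost of this protocol.

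\emph{Step 1: An observer.} An observer follows the protocol and obtains some extra information, which the two sides do not use. Initially $\mathcal F_U=\mathcal F_V=\{0\}$, and both states are dense by \eqref{cap}. States always refer to the conditional laws given the observer's information. The observer repeats the following.
\begin{itemize}
\item If both states are dense, it reads the next bit, or stops if the protocol has ended.
\item If the state of $U$ is not dense, it picks $p,y$ violating \eqref{dense} and \emph{tests} whether $|\ip y{Up}|>1/4$. If so, the test \emph{succeeds}: the observer learns $Up$ exactly and adds $p$ to $\mathcal F_U$. It treats $V$ in the same way.
\end{itemize}
Violation of \eqref{dense} is an open condition on $(p,y)$, so the choice can be made measurably from a countable dense family.

Each step reveals a function of just one matrix. Hence $U$ and $V$ remain conditionally independent, and the other state does not change. Since a bit is read only when both states are dense, we have the following invariant:
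\begin{center}
\emph{while one matrix is tested, the state of the other is dense.}
\end{center}

\emph{Step 2: Few tests succeed.} After step $t$, let $\delta_t$ be the sum of the deficiencies, $J_t$ the number of successes, and $B_t$ the number of bits read. Put
\[
\Psi_t=\delta_t+\frac N{64}J_t+B-B_t\ge0,\qquad\Psi_0=B .
\]
The observer \emph{aborts} as soon as $\Psi_t\ge N\kappa/64$. Until then, both states are regular.

We claim that $\Psi_t$ is a supermartingale. Reading a bit increases the expected deficiency by at most $\ln2$. Now consider a test of $U$ with success probability $\pi>e^{-N/100}$. Its outcome has entropy at most
\[\pi\ln(1/\pi)+\pi\le\pi(N/100+1).\]
Under the reference law, $Up$ is uniform on the unit sphere of $(U\mathcal F_U)^\perp$. After a success, \eqref{cap} shows that $Up$ is confined to a set of reference measure at most $e^{-N/32}$. Its law therefore has relative entropy at least $N/32$. By the chain rule, revealing $Up$ lowers the expected deficiency by at least this amount. The claim follows from $N/32\ge N/64+N/100+1$.

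Every test succeeds with probability at least $e^{-N/100}$, so the process ends almost surely. Its final number $J$ of successes satisfies
\begin{equation}\label{few}
\E J\le\frac{64B}N,\qquad\Pr\{\text{abort}\}\le\frac{64B}{N\kappa}.
\end{equation}

\emph{Step 3: Each success gains bounded weight.} Let $\mathcal F=\mathcal F_U+\mathcal F_V$. If step $t$ enlarges $\mathcal F$ and does not cause an abort, let $p_t$ be a unit vector in the new $\mathcal F$ orthogonal to the old one. Otherwise let $p_t=0$.

The observer knows $p_t$ after step $t$. If $p_t\ne0$, both states are then regular, the state of the untested matrix is dense, and $p_t$ is orthogonal to its subspace. Lemma \ref{wegner} bounds the conditional expectation of $\ip{p_t}{Hp_t}$ by $K$. Let $P_{\mathcal F}$ be the projection onto the final $\mathcal F$. Summing over $t$ gives
\begin{equation}\label{trace}
\E\big[\mathbf 1_{\{\text{no abort}\}}\tr(P_{\mathcal F}H)\big]\le K\,\E J\le KB/N .
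\end{equation}

\emph{Step 4: A solution has large weight.} Condition on a final state reached without abort. Both states are dense and $x$ is fixed. Write the component of $x$ orthogonal to $\mathcal F_U$ as $\tau p$, where $\tau\ge0$ and $p\perp\mathcal F_U$ is a unit vector. Then
\[
\tau=\ip{Up}{Ux}\le|\ip{Vx}{Up}|+\|Dx\| .
\]
The vector $Vx$ is independent of $U$. By \eqref{dense}, the first term is at most $1/4$, except with probability $e^{-N/100}$. If also $\|Dx\|\le3/\kappa$, then $\tau\le1/2$, and hence $\|P_{\mathcal F}x\|^2\ge3/4$.

Put $u=P_{\mathcal F}x/\|P_{\mathcal F}x\|$. The Cauchy--Schwarz inequality and \eqref{Hinv} give
\[
\frac34\le\ip u{Hu}\ip x{H^{-1}x}\le\frac{10}\kappa\tr(P_{\mathcal F}H).
\]
Combining this with \eqref{few}, \eqref{trace} and Markov's inequality, we obtain $1/2\le e^{-N/100}+KB/(N\kappa)$. This proves the theorem.
\end{proof}

\begin{remark}
Rounded copies of $x$ and $Ux$ form a certificate of $O(N\ln\kappa)$ bits that both sides can check. Revealing it destroys the density of both states at once. A protocol changes one state at a time, and the invariant in Step 1 is where the proof uses this.
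\end{remark}

\subsection{Lower Bounds for Equilibria and Regret}
The constraint $x\ne0$ is not convex. The next lemma, also proved in the Appendix, replaces it by a linear one.

\begin{lem}\label{plant}
Let $U,V$ be independent Haar matrices, and let $b$ be a fixed unit vector.

(i) With probability at least $0.95$, every $x$ with
\begin{equation}\label{target}
40\kappa\|Dx\|^2\le|\ip bx|^2
\end{equation}
satisfies $\|Dx\|\le\|x\|/\kappa$.

(ii) For every positive integer $m$ with $N\ge Km^4$, there is a vector $x^\circ=x^\circ(W)$ such that, with probability at least $0.95$,
\[
\ip b{x^\circ}=1,\quad\|x^\circ\|^2\le Km,\quad\|Dx^\circ\|^2\le K/m .
\]
\end{lem}

\begin{thm}\label{main}
Let $0<\epsilon\le c$ and $d\ge\epsilon^{-14}$. Suppose a randomized protocol outputs an $\epsilon$-optimal action with probability at least $2/3$ on every game with biaffine costs satisfying Assumption \ref{smooth}. Then it costs at least $cd/\epsilon$ bits across any balanced cut.
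\end{thm}
\begin{proof}
Let $N=\lfloor(d-1)/2\rfloor$ and $m=\lfloor1/\epsilon\rfloor$. Ignoring spare coordinates, write the actions as $x\in\mathbb C^N$ and $(y,y_0)\in\mathbb C^N\times\mathbb R$. Choose $\alpha=c/\sqrt m$ so that $\|\alpha x^\circ\|\le1$ in Lemma \ref{plant}(ii). Define
\begin{align*}
\phi_A&=\re\ip y{Ux}+y_0(\alpha-\re\ip bx),\\
\phi_B&=-\re\ip y{Vx}.
\end{align*}
If Alice has $a_l$ agents of $\Sigma_l$, she gives each the cost $(-1)^{l-1}n_l\phi_A/(9a_l)$. Bob does the same with $\phi_B$. The multipliers have absolute value at most $1/3$, so Assumption \ref{smooth} holds. Moreover $f=(\phi_A+\phi_B)/9$, and
\[
9\max_{y,y_0}f=\big(\|Dx\|^2+(\alpha-\re\ip bx)^2\big)^{1/2}.
\]
With probability at least $1/2$, the protocol succeeds and both events of Lemma \ref{plant} hold. The last expression is then at most $K/m$ at $\alpha x^\circ$, and hence at most $K/m$ at the output $x$. Thus $\|Dx\|\le K/m$ and $\re\ip bx\ge\alpha/2$.

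It follows that $x\neq0$ and that \eqref{target} holds with $\kappa=\lfloor cm\rfloor$. This $\kappa$ satisfies \eqref{range}, and Theorem \ref{core} applies.
\end{proof}

\begin{Col}\label{tight}
Fix $n_1,n_2\ge2$ and consider the games satisfying Assumption \ref{smooth}. Allow failure probability $1/3$.

(i) If $\epsilon\le c$ and $d\ge\epsilon^{-14}$, finding an $\epsilon$-NE costs $\Theta(d/\epsilon)$ bits.

(ii) If $432\le R\le cT$ and $d\ge(T/R)^{14}$, ensuring $\max_lR_l(T)\le R$ costs $\Theta(dT/R)$ bits.
\end{Col}
The upper bounds follow from Section III, with $j=\lfloor R/432\rfloor$ in (ii). The lower bounds follow from Theorem \ref{main}, using \eqref{avg} and $\epsilon=2R/T$ in (ii).

\begin{remark}
The hard games also satisfy the Lipschitz assumptions of \cite{Huang}. In the regime of Corollary \ref{tight}, regret of order $\sqrt T$ costs $\Theta(d\sqrt T)$ bits. Bounded regret costs $\Theta(d)$ bits per step.
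\end{remark}

The bound persists when there is no opposing subnetwork.

\begin{thm}\label{opt}
Let $\chi\ge K$ and $d\ge\chi^7$. Two agents hold quadratics $F_A,F_B$ on $\mathbb R^d$ whose Hessians have eigenvalues in $[\mu,\chi\mu]$, where $\mu>0$. Let $F=F_A+F_B$. Any protocol that, for all such inputs, finds with probability at least $2/3$ a point $w$ with
\[F(w)-\min F\le\tfrac12(F(0)-\min F)\]
costs at least $cd\sqrt\chi$ bits.
\end{thm}
\begin{proof}
Let $N=\lfloor d/4\rfloor$ and $m=\lfloor\sqrt\chi/3\rfloor$. By scaling, take $\mu=m^{-2}$. Let $w$ consist of $x,y\in\mathbb C^N$ and any spare coordinates. Set
\begin{align*}
F_A&=\|Ux-y\|^2+\tfrac\mu2\|w\|^2-2\re\ip bx,\\
F_B&=\|Vx-y\|^2+\tfrac\mu2\|w\|^2 .
\end{align*}
The eigenvalues of both Hessians lie in $[\mu,\mu+4]\subset[\mu,\chi\mu]$. Work on the events of Lemma \ref{plant}. Then $F(tx^\circ,tUx^\circ)\le Kt^2/m-2t$, so $\min F\le-2a$ with $a=cm$.

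A successful output has $F(w)\le-a$. Hence $\beta=\re\ip bx$ is positive, and
\[
\|Dx\|^2/2\le2\beta-a\le\beta^2/a .
\]
Thus \eqref{target} holds with $\kappa=\lfloor cm\rfloor$, and Theorem \ref{core} applies.
\end{proof}

\begin{remark}
The minimizer above has norm at most $2m^2$. Take $\chi=d^{1/7}$, restrict to a cube containing that ball, and rescale. We find that minimizing a sum of two $1$-Lipschitz convex functions on $[0,1]^d$ to accuracy $d^{-K}$ costs $\Omega(d^{15/14})$ bits. The lower bound of \cite{TL} at this accuracy is $\Omega(d\ln d)$.
\end{remark}

\section{SUBNETWORK ZERO-SUM FINITE-STRATEGY GAMES}
We now let each subnetwork have $M$ pure actions. Each agent holds a cost matrix with entries in $[-1,1]$, and the action sets are the simplices of mixed strategies.

\begin{thm}\label{finite}
Let $M\ge K$ and $M^{-4/7}\le\epsilon\le c/(\sqrt M\ln M)$. Suppose a randomized protocol outputs an $\epsilon$-optimal mixed strategy with probability at least $2/3$ on every such game. Then it costs at least $c\sqrt M/(\epsilon\ln M)$ bits across any balanced cut.
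\end{thm}
\begin{proof}
Let
\[
N=\Big\lfloor\frac{M-2}4\Big\rfloor,\quad m=\Big\lfloor\frac1{\epsilon\sqrt N}\Big\rfloor,\quad\gamma=\sqrt{\frac N{4\ln N}},
\]
and let $b=(1,\dots,1)/\sqrt N$ and $\alpha=c/\sqrt m$. Identify the pure actions with the signed real coordinate vectors of $\mathbb C^N$ and of $\mathbb C^N\times\mathbb R$, and spare actions with zero. The means $x$ and $(y,y_0)$ of the mixed strategies then range over the unit $l_1$ balls. Define
\begin{align*}
\phi_A&=\gamma\re\ip y{Ux}+\tfrac12y_0(\alpha-\sqrt N\re\ip bx),\\
\phi_B&=-\gamma\re\ip y{Vx}.
\end{align*}

The matrices $V$ and $W$ are independent, so $Dx^\circ=V(W-I)x^\circ$ has a uniform direction. By \eqref{cap} and a union bound, the following holds with probability $1-O(1/N)$: all entries of $U,V$ have modulus at most $1/\gamma$, and $\gamma\|Dx^\circ\|_\infty\le\|Dx^\circ\|$.

A side whose matrix violates the entry bound uses zero costs. Otherwise it distributes its cost as in Theorem \ref{main}, with $3$ in place of $9$. All costs then lie in $[-1,1]$. On the event just described,
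\[
3\max_{y,y_0}f=\max\Big\{\gamma\|Dx\|_\infty,\ \tfrac12|\alpha-\sqrt N\re\ip bx|\Big\}.
\]

With probability at least $1/2$, this event and those of Lemma \ref{plant} hold, and the protocol succeeds. The vector $\alpha x^\circ/\sqrt N$ then has $l_1$ norm at most $1$, and the last expression at this vector is at most $K/(m\sqrt N)$. The output therefore satisfies
\[
\|Dx\|^2\le\frac{K\ln N}{m^2N},\qquad|\ip bx|^2\ge\frac c{mN}.
\]
So \eqref{target} holds with $\kappa=\lfloor cm/\ln N\rfloor$. The range of $\epsilon$ ensures $\kappa\ge\kappa_0$, \eqref{range} and $N\ge Km^4$. Theorem \ref{core} completes the proof.
\end{proof}

\begin{remark}
At $\epsilon=M^{-4/7}$, the bound is $\Omega(M^{15/14}/\ln M)$, while an $\epsilon$-NE can be described with $O(M\ln M)$ bits. We do not prove a matching upper bound for finite-strategy games.
\end{remark}

\section{CONCLUSION}
For smooth subnetwork zero-sum games on Euclidean balls with a fixed number of agents, small $\epsilon$ and $d\ge\epsilon^{-14}$, we showed that an $\epsilon$-NE costs $\Theta(d/\epsilon)$ bits. We also determined the trade-off between regret and communication in the corresponding regime. The same argument gave superlinear lower bounds for finite-strategy games and for two-party convex optimization. The exponent $14$ has not been optimized. Our argument does not decide whether nearly $d^2$ bits are needed at inverse-polynomial accuracy, or whether nonsmooth costs require $d/\epsilon^2$ bits.

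\section*{Appendix}
We use the following published facts. Haar measure on the $k\times k$ unitary group, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $K/k$ \cite{MM}. Hence every $L$-Lipschitz real function has variance at most $KL^2/k$. By \cite{OV}, every law of relative entropy $\delta$ also has a coupling with Haar measure of mean squared distance at most $K\delta/k$.

\medskip
\noindent{\it Proof of Lemma \ref{transport}.}
The unitaries with the prescribed restriction form an isometric copy of the $(N-k)\times(N-k)$ unitary group. So $U$ can be coupled with a uniform element $U'$ of this set with $\E\|U-U'\|_F^2\le K\delta/N$.

Independently, draw a uniform isometry $\iota:\mathcal F_U\to\mathbb C^N$. Choose a unitary $O$, depending only on $\iota$, such that $OU'=\iota$ on $\mathcal F_U$ and $O$ is the identity on $(U\mathcal F_U+\iota\mathcal F_U)^\perp$. Given $\iota$, the matrix $G=OU'$ is uniform among the extensions of $\iota$, so $G$ is Haar. Finally, $\|G-U'\|_F^2\le8k$.\hfill$\square$

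\medskip
\noindent{\it Proof of Lemma \ref{escape}.}
We construct matrices $Y_j$ of norm at most $1$. Bob holds them for even $j$ and Alice for odd $j$. Start from $Y_{-1}=Y$ if $Y$ is a function of $U$, and from $Y_0=Y$ otherwise. Put $A_j=U$ for even $j$ and $A_j=V^*$ for odd $j$. Thus $Y_j$ and $A_j$ belong to opposite sides.

Fix a $\kappa^{-2}$-net, in Frobenius norm, inside the set of $N\times r$ matrices of norm at most $1$. It can be chosen with at most $\exp(KNr\ln\kappa)$ points. Let $\hat Y_j$ be the point nearest to $Y_j$, and let $\mathcal H_j$ be the history $(\hat Y_i)_{i<j}$. Step $j$ has three parts.
\begin{enumerate}
\item The owner of $A_j$ uses fresh private randomness to draw a matrix $G_j$. Given $\mathcal H_j$, this matrix is Haar and is coupled with $A_j$ as in Lemma \ref{transport}, taking adjoints for odd $j$.
\item The other side publishes $\hat Y_j$.
\item The owner of $A_j$ sets $Y_{j+1}=G_j\hat Y_j$.
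\end{enumerate}
This is a protocol with finite messages and independent inputs. Hence the private data of the two sides are independent given each history. In particular, $G_j$ is still Haar given $\mathcal H_{j+1}$, and
\begin{equation}\label{spread}
\E[Y_{j+1}Y_{j+1}^*\mid\mathcal H_{j+1}]=\frac{\|\hat Y_j\|_F^2}NI\preceq\frac rNI .
\end{equation}

Continue up to $Y_{2L}$, where $L=\lceil6\kappa\ln\kappa\rceil$. The expected deficiencies stay below $N\kappa+KLNr\ln\kappa$. By Lemma \ref{transport}, $\E\|A_j-G_j\|_F^2\le Kr\kappa\ln^2\kappa$. At every step after the first, conditional independence, \eqref{spread} and \eqref{range} give
\[
\E\|(A_j-G_j)Y_j\|_F^2\le\frac{Kr^2\kappa\ln^2\kappa}N\le\kappa^{-4}.
\]
At the first step the history is empty, and the bound is $\kappa^{-3}\cdot K\kappa$. We now add the rounding error. The root mean square of $\|Y_{j+1}-A_jY_j\|_F$ is at most $K/\kappa$ at the first step and at most $2\kappa^{-2}$ afterwards.

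Set $X=\sum_{j=0}^Lz^jY_{2j}$. Then $(I-zW)X=Z+\Xi$, where
\begin{align*}
\Xi={}&(Y_0-Z)-z^{L+1}WY_{2L}\\
&+\sum_{j=0}^{L-1}z^{j+1}(Y_{2j+2}-WY_{2j}).
\end{align*}
Each difference in the sum is bounded by two one-step errors. Also $\sum_jz^j\le\kappa$ and $z^L\sqrt r\le1/\kappa$. Minkowski's inequality gives the bound on $\Xi$. Finally, \eqref{spread} and the assumption on $Y$ give
\[
(\E\|p^*X\|^2)^{1/2}\le\kappa^{-3/2}+\kappa\sqrt{r/N}\le K/\kappa .
\]
\hfill$\square$

\medskip
\noindent{\it Proof of Lemma \ref{wegner}.}
We compress $W$ to a small deterministic subspace, bound the compressed resolvent, and apply Lemma \ref{escape} to the part that leaves the subspace.

\emph{Step 1: The subspaces.} We find deterministic subspaces $\mathcal P\supset\mathcal F_V+\mathbb Cp$ and $\mathcal Q\supset V\mathcal F_V$, of dimension at most $r=O(\kappa^4)$, with the following property. If $P,Q$ are their projections, then
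\[
Y=(I-Q)UP,\qquad Y'=(I-P)V^*Q
\]
satisfy $\E YY^*\preceq\kappa^{-3}I$ and $\E Y'Y'^*\preceq\kappa^{-3}I$.

Start from $\mathcal F_V+\mathbb Cp$ and $V\mathcal F_V$. If the first inequality fails, add a violating unit vector orthogonal to $\mathcal Q$ to $\mathcal Q$. If the second fails, do the same for $\mathcal P$. Each addition increases
\[\E\|QUP\|_F^2+\E\|QVP\|_F^2\]
by more than $\kappa^{-3}$. While both dimensions are at most $\sqrt N$, a Haar matrix satisfies $\E\|QGP\|_F^2\le1$, so Lemma \ref{transport} bounds this sum by $K\kappa$. Since $\sqrt N\ge\kappa^7$, the procedure stops after $O(\kappa^4)$ additions.

\emph{Step 2: The compressed resolvent.} Let $\mathcal E$ be the event that $\|QVv\|\le\|v\|/2$ for all $v\in\mathcal P\cap\mathcal F_V^\perp$. Apply the density of $V$ to $(1/4)$-nets of the unit spheres of this subspace and of $\mathcal Q$. This gives
\[\Pr(\mathcal E^c)\le9^{4r}e^{-N/100}\le1/\kappa.\]

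Assume $\mathcal E$, and put $\Lambda=PV^*QUP$. For $v\in\mathcal P$, let $v^\perp$ be its component orthogonal to $\mathcal F_V$. Since $V\mathcal F_V\subset\mathcal Q$ and $p\perp\mathcal F_V$,
\begin{align*}
\|v\|^2-\|\Lambda^*v\|^2&\ge\|(I-Q)Vv\|^2=\|(I-Q)Vv^\perp\|^2\\
&\ge\tfrac34\|v^\perp\|^2\ge\tfrac34|\ip pv|^2 .
\end{align*}
For $v=(I-z\Lambda^*)^{-1}p\in\mathcal P$, we obtain
\begin{align*}
\re\ip pv&\ge\|v\|^2-\|\Lambda^*v\|\|v\|\\
&\ge\tfrac12(\|v\|^2-\|\Lambda^*v\|^2)\ge\tfrac38|\ip pv|^2 .
\end{align*}
Hence $|\ip pv|\le3$. Now let $a=(I-z\Lambda)^{-1}p\in\mathcal P$. We have $\ip pa=\overline{\ip pv}$ and $\re\ip pa\ge(1-z)\|a\|^2$. Therefore
\begin{equation}\label{abound}
|\ip pa|\le3,\qquad\|a\|^2\le3\kappa .
\end{equation}

\emph{Step 3: The full resolvent.} Since $Wa=\Lambda a+V^*Ya+Y'QUa$, we have
\begin{equation}\label{resolvent}
\Phi p=a+z\Phi V^*Ya+z\Phi Y'QUa .
\end{equation}
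Using orthonormal bases of $\mathcal P$ and $\mathcal Q$, view $Y$ and $Y'$ as matrices with at most $r$ columns. Apply Lemma \ref{escape} to $V^*Y$ and to $Y'$, without conditioning on $\mathcal E$. This gives $(X,\Xi)$ and $(X',\Xi')$ with
\[\Phi V^*Y=X-\Phi\Xi,\qquad\Phi Y'=X'-\Phi\Xi'.\]

Put $h=\ip p{Hp}$, $\sigma=\|p^*X\|+\|p^*X'\|$ and $\xi=\|\Xi\|_F+\|\Xi'\|_F$. The two formulas for $H$ give $h\le2|\ip p{\Phi p}|$ and $\|\Phi^*p\|^2\le\kappa h$. On $\mathcal E$, \eqref{abound} and \eqref{resolvent} therefore imply
\[
h\le6+2\sqrt{3\kappa}\,(\sigma+\sqrt{\kappa h}\,\xi).
\]
By Young's inequality, $h\le12+8\sqrt\kappa\,\sigma+12\kappa^2\xi^2$ on $\mathcal E$. The right side has expectation at most $K$ by Lemma \ref{escape}. The event $\mathcal E^c$ contributes at most $2$, because $h\le2\kappa$. The last assertion of the lemma follows from the symmetry of $H$.\hfill$\square$

\medskip
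\noindent{\it Proof of Lemma \ref{plant}.}
The matrix $W$ is Haar, so $\E W^j=0$ for every integer $j\ne0$.

(i) We have $H=\sum_{j\in\mathbb Z}z^{|j|}W^j$, so $\E\ip b{Hb}=1$. With probability at least $0.95$, $\ip b{Hb}\le20$. On this event, Cauchy--Schwarz and \eqref{Hinv} give, for every $x$,
\[|\ip bx|^2\le20\|x\|^2/\kappa+20\kappa\|Dx\|^2.\]
Combining this with \eqref{target} proves the claim.

(ii) Let $u=\sum_{|j|<m}(1-|j|/m)W^jb$. Then
\[
\E\ip bu=1,\quad\E\|u\|^2\le2m,\quad\E\|(W-I)u\|^2=2/m .
\]
The real number $\ip bu$ is an $m^2$-Lipschitz function of $W$, so its variance is at most $Km^4/N$. By the inequalities of Chebyshev and Markov, with probability at least $0.95$ we have $\ip bu\ge1/2$, $\|u\|^2\le Km$ and $\|Du\|^2\le K/m$. Take $x^\circ=u/\ip bu$ on this event and $x^\circ=b$ otherwise.\hfill$\square$

\end{document}
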